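# Optimal rates for simulation optimization of hidden Markov models

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the minimax rate at which a strongly convex average cost of a hidden Markov model can be minimized from simulated costs. The rate has four regimes, governed by the order of the Liapunov condition and the smoothness of the transition kernel. It is attained by a simultaneous perturbation algorithm that uses one simulation, never restarts it, and knows neither order. For explicit ranges of the two orders, one correlated trajectory is polynomially more informative than the same number of independent exact steady-state samples, and polynomially less informative than the same trajectory with its regeneration epochs marked.

## 1. Introduction

Suppose that a simulated system reports only its running cost, and that a parameter must be tuned to minimize the long run average of this cost. Bhatnagar *et al.* (2001) posed this problem for hidden Markov models that satisfy a Liapunov condition on an unbounded state space. They gave two algorithms based on the Simultaneous Perturbation Stochastic Approximation (SPSA) of Spall (1992), designed to need neither regeneration epochs nor direct gradient estimates. Speed was assessed by experiment, and the amount of averaging between updates was left to the user. This leaves two basic questions. How fast can such a model be optimized, and what is lost because its state is hidden?

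For independent observations the first question is settled. A strongly convex objective with $s$ derivatives can be minimized from $n$ noisy values with parameter error $n^{-(s-1)/(2s)}$, and no better (Fabian, 1967; Polyak and Tsybakov, 1990). See Akhavan *et al.* (2024) and Zhang *et al.* (2026) for recent refinements.

For Markov systems, Glynn (1986) and Zazanis and Suri (1993) study finite differences over regenerative cycles. L'Ecuyer and Yin (1998) derive rates from given bias and variance orders. Ray *et al.* (2022) and Liu *et al.* (2024) prove upper bounds for derivative-free methods when the environment depends on the parameter and mixes geometrically. Prokhorov *et al.* (2026) obtain matching bounds for a uniformly ergodic chain that does not depend on the parameter. Likelihood ratio methods (Glynn and Olvera-Cravioto, 2019; Wang and Rhee, 2026) need the state and the derivative of the transition density. To our knowledge, the optimal rate under a polynomial Liapunov condition has not been determined.

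We answer both questions. Let the Liapunov condition have order $p>1$, which corresponds to return times with $p$ moments. Let the one-step kernel have smoothness $s\ge2$. We show that the optimal error after $n$ transitions is $n^{-r}$, up to logarithms, where

$$
r=\min\Big\{\rho(p),\frac{s-1}{2s}\Big\},\qquad
\rho(p)=\begin{cases}\dfrac{p-1}{2p},&1<p\le2,\\[2mm] \dfrac{2p-3}{2p},&2\le p\le p_*,\\[2mm] \dfrac{p-1}{2p-1},&p\ge p_*,\end{cases}\tag{1}
$$

and $p_*=(3+\sqrt3)/2$. If regeneration epochs are observed, the optimal exponent becomes

$$
r'=\min\Big\{\max\Big(\frac{p-1}{2p},\frac{2p-3}{2p}\Big),\frac{s-1}{2s}\Big\}.\tag{2}
$$

Observing the whole state gives no further improvement. Note that $r=\min\{r',(p-1)/(2p-1)\}$.

Three consequences follow.

1. The rate for independent observations survives exactly when $p\ge\max\{3s/(s+1),(s+1)/2\}$. For $s=3$, the familiar SPSA rate $n^{-1/3}$ requires exactly $p\ge9/4$.
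2. Hiding the state costs a power of $n$ exactly when $p_*<p<(s+1)/2$.
3. If $2<p<1+s/2$, one hidden trajectory gives a faster rate than any algorithm can obtain from $n$ independent exact steady-state outputs. The usual practice of treating a simulation as an approximate steady-state sampler therefore discards useful information.

The algorithm applies finite differences of several widths to clipped sums of costs. It borrows multilevel telescoping from Giles (2008), the comparison of a nonlinear statistic on a sample and on its parts from Blanchet and Glynn (2015), and its tuning rule from Lepski (1990). The martingale structure of the score is standard in likelihood ratio estimation, and Rhee and Glynn (2017) relate Liapunov conditions to differentiability. The new steps are a polynomial approximation lemma for clipped sums, the matching of clipping levels to difference widths, and a hidden model showing that this matching is optimal.

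Section 2 states the problem and Section 3 describes the algorithms. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes. Three lemmas are proved in the Appendix.

## 2. The optimization problem

Let $C\subset\mathbb R^N$ be a compact box with the origin in its interior, and let $C^+$ be its closed unit neighborhood. For $\theta\in C^+$, let $P_\theta$ be the kernel of a Markov chain $Z_t=(X_t,Y_t)$ on a standard Borel space, with stationary distribution $\mu_\theta$. The chain starts at $z_0$, and $X_t$ is hidden. The cost $h(Z_t)=h(Y_t)$ is measurable and lies in $[-1,1]$. The objective is

$$
J(\theta)=\int h\,d\mu_\theta .
$$

An algorithm with budget $n$ chooses the parameter for each of $n$ transitions, using past costs and its own randomization. It then returns $\hat\theta_n\in C$.

For a signed kernel $Q$ with total variation kernel $|Q|$, put

$$
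\|Q\|=\sup_z\max\{|Q|1(z),\ |Q|V(z)/V(z)\},
$$

where $V$ is the function in (A3). Fix constants $b,B\ge1$.

**Assumptions**

**(A1)** The gradient of $J$ exists and is $B$-Lipschitz on $C^+$. The function $J$ is $B^{-1}$-strongly convex on $C$, and $\nabla J(\theta^*)=0$ for some $\theta^*\in C$.

**(A2)** *Smoothness of order $s\ge2$.* For each $\theta\in C$ and unit vector $e$, there are signed kernels $P^{(i)}$ with $\|P^{(i)}\|\le B$ such that, for $|u|\le1$,

$$
P_{\theta+ue}=T_u+R_u,\qquad T_u=P_\theta+\sum_{1\le i<s}u^iP^{(i)},\qquad \|R_u\|\le B|u|^s .
$$

**(A3)** *Liapunov condition of order $p>1$.* There is a finite function $V=W^p\ge1$ with $V(z_0)\le B$ and

$$
P_\theta V\le V-W^{p-1}+b,\qquad\theta\in C^+.\tag{3}
$$

For some integer $d\le B$, all $\theta\in C^+$ and all $z,z'$ in $K=\{W^{p-1}\le4b\}$,

$$
\|P^d_\theta(z,\cdot)-P^d_\theta(z',\cdot)\|_{TV}\le1-B^{-1}.
$$

Let $\mathcal M(p,s)$ be the class of models satisfying (A1)–(A3). To compare hidden and observed regeneration, let $\mathcal M'(p,s)$ be the subclass that also satisfies the following.

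**(A3′)** There is a set $A\ni z_0$ such that $P_\theta(z,\cdot)=P_\theta(z_0,\cdot)$ for all $z\in A$ and $\theta\in C^+$, and (3) holds with $b1_A$ in place of $b$.

Inequality (3) is the polynomial drift condition of Jarner and Roberts (2002). A typical example is a slotted single-server queue with load uniformly below one, whose arrival and service probabilities depend smoothly on $\theta$ and whose job sizes have a finite $p$th moment. There $W$ is a multiple of one plus the workload. Note that (A2) concerns a single transition. We do not assume that $J$ has $s$ derivatives.

Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $p,s,b,B,N,C$, and $n$ is sufficiently large in terms of these. Since $|J|\le1$, (A1) gives $|\nabla J|\lesssim1$ on $C^+$.

The first lemma is of a known type (Jarner and Roberts, 2002; Douc *et al.*, 2004). The Appendix gives a proof with uniform constants.

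**Lemma 2.1.** *Under (A3), for each $\theta\in C^+$, chains started at $z$ and $z'$ can be coupled to agree from a time $\tau$ on, with $E\tau^p\lesssim V(z)+V(z')$. Moreover, for $t\ge1$,*

$$
\|P_\theta^t(z,\cdot)-\mu_\theta\|_{TV}\lesssim V(z)t^{-p}+t^{1-p},\tag{4}
$$

$$
\beta(t):=\int\|P_\theta^t(z,\cdot)-\mu_\theta\|_{TV}\,\mu_\theta(dz)\lesssim t^{1-p}.\tag{5}
$$

## 3. Multilevel SPSA algorithms

### 3.1. The algorithms

Set

$$
k=\lceil(\log n)^2\rceil,\qquad m=\lfloor n/(6k^6)\rfloor,\qquad \ell_j=4^j,\qquad\delta_j=2^{-j}.
$$

Let $e(i)$ be independent and uniform on $\{\pm N^{-1/2}\}^N$, and let $\Pi$ be the projection onto $C$. Both algorithms start from $\theta(0)=0$, perform the updates

$$
\theta(i+1)=\Pi\big(\theta(i)-k^{-1}\hat D(i)e(i)\big),\qquad 0\le i<k^2,\tag{6}
$$

and return $\hat\theta_n=\theta(k^2)$. Here $\hat D(i)$ estimates $e(i)\cdot\nabla J(\theta(i))$.

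To describe one update, fix $\theta$ and $e$. Write $P_u$, $\mu_u$ and $J(u)$ for the quantities at $\theta+ue$. The target is $J'(0)$.

For $1\le i\le2k$, let $t_i=(2i-1)\pi/(2k)$ and $w_i=(-1)^{i+1}/(4k\sin^2(t_i/2))$. The interpolation formula of Riesz (1914) states that $\sum_i|w_i|=k$, and that $g'(0)=\sum_iw_ig(t_i)$ for every trigonometric polynomial $g$ of degree at most $k$. Hence the finite difference

$$
D_jf=\delta_j^{-1}\sum_{i=1}^{2k}w_if(\delta_j\sin t_i)
$$

equals $f'(0)$ for every algebraic polynomial $f$ of degree at most $k$. Let $\mathcal E_j(f)$ be the uniform distance on $[-\delta_j,\delta_j]$ from $f$ to these polynomials. Then

$$
|D_jf|\le k\delta_j^{-1}\sup_{|u|\le\delta_j}|f(u)|,\qquad |(D_j-D_{j+1})f|\le3k\delta_j^{-1}\mathcal E_j(f).\tag{7}
$$

Given an accuracy $\epsilon>m^{-1/2}$ and a number $q>2$, define

$$
\ell_+=\epsilon^{-2/(2q-3)},\quad j_0=\min\{j:\ell_j\ge m\epsilon^2\},\quad j_1=\min\{j\ge j_0:\ell_j\ge\ell_+\}.\tag{8}
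$$

The multilevel estimates have the form

$$
\tilde D_\epsilon=\sum_{j=j_0}^{j_1}D_j\bar\xi_j ,\tag{9}
$$

where each required value $\bar\xi_j(u)$ is computed from a new run at the parameter $\theta+ue$. All runs are consecutive segments of one simulation.

#### CW-SPSA (clipped windows)

A run holds the parameter fixed for $2m$ transitions and retains the last $m$ costs. Their average is $\bar h(u)$. First let $c$ be the median of $\bar h(0)$ over $k$ runs. Then, for each $\epsilon$ in the grid

$$
\mathcal G=\{1,\tfrac12,\tfrac14,\dots\}\cap(m^{-1/2},1],
$$

define an estimate as follows.

If $\epsilon\ge m^{-1/4}$, use the ordinary difference $\tilde D_\epsilon=(\bar h(\epsilon)-\bar h(-\epsilon))/(2\epsilon)$.

If $\epsilon<m^{-1/4}$, let $q>2$ solve $m^{-\rho(q)}=\epsilon$. There is a unique solution, since $\rho$ increases continuously from $1/4$ to $1/2$ on $[2,\infty)$. Put

$$
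\lambda_j=k\epsilon\,\ell_j^{\,q-1/2},\qquad\chi_j(x)=\max(-\lambda_j,\min(x,\lambda_j)).
$$

For a window of length $\ell_j$, let $S$ be the sum of $h(Y_t)-c$ over the window, and let $S_1,\dots,S_4$ be the sums over its quarters. Define

$$
\xi_{j_0}=\frac{\chi_{j_0}(S)}{\ell_{j_0}},\qquad
\xi_j=\frac1{\ell_j}\Big(\chi_j(S)-\sum_{i=1}^4\chi_{j-1}(S_i)\Big)\quad(j>j_0).\tag{10}
$$

Let $\bar\xi_j(u)$ be the average of $\xi_j$ over $\lfloor m/\ell_j\rfloor$ consecutive windows of retained costs, and use (9).

For each $\epsilon\in\mathcal G$, let $\hat D_\epsilon$ be the median of $k$ repetitions of $\tilde D_\epsilon$. Let $\hat\epsilon$ be the smallest $\epsilon\in\mathcal G$ such that

$$
|\hat D_\epsilon-\hat D_{\epsilon'}|\le2k^4\epsilon'\quad\text{for all }\epsilon'\in\mathcal G,\ \epsilon'\ge\epsilon .\tag{11}
$$

Finally, $\hat D$ is $\hat D_{\hat\epsilon}$ truncated to $[-k,k]$.

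There are at most $k$ grid points and at most $k$ levels. An update therefore uses at most $3k^4$ runs, and the algorithm uses at most $6k^6m\le n$ transitions. It needs no knowledge of $p$, $s$, $b$, $B$ or $V$.

#### RC-SPSA (regenerative cycles)

This algorithm is a benchmark for $p>2$ and $s>2$. It knows both orders and observes the visits to $A$. A run now consists of $m$ complete cycles. A cycle has length $\tau_A=\min\{t\ge1:Z_t\in A\}$, with time counted from the preceding visit.

One run at $u=0$ gives the average cost per transition $c$ and the mean cycle length $\hat\Theta$. Take $\epsilon=m^{-r'}$ and $q=p$ in (8). For a cycle, put

$$
\Gamma_j=\sum_{t=1}^{\tau_A\wedge\ell_j}(h(Y_t)-c),\qquad \xi_{j_0}=\Gamma_{j_0},\qquad\xi_j=\Gamma_j-\Gamma_{j-1}\quad(j>j_0).
$$

Average these over the cycles of a run, use (9), and set $\hat D=\tilde D_\epsilon/\hat\Theta$. If the budget runs out, return the current parameter.

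### 3.2. Comparison of algorithms

Table 1 lists the exponents established below.

**Table 1.** Error exponents on $\mathcal M'(p,s)$ for $p>2$

| Information | Exponent | $p=3$, $s=10$ |
|---|---|---|
| Independent exact steady-state outputs | at most $(2p-3)/(4p-4)$ | at most $0.375$ |
| Costs along one trajectory (CW-SPSA) | $r$ | $0.4$ |
| Costs and regeneration epochs (RC-SPSA) | $r'$ | $0.45$ |
| Entire state | $r'$ | $0.45$ |

Informally, the gaps arise as follows. An excursion of length $\ell$ can measure the parameter to accuracy $\ell^{-1/2}$. Such excursions can add to $J$ a ripple of height $\ell^{1-p}$ and width $\ell^{-1/2}$. A difference of sample averages must be narrow enough to resolve the ripple, and so it amplifies all the noise.

Clipping lowers the ripple, so the bulk of the output can be differenced widely. The part removed by clipping is nonzero only in rare windows and can tolerate a narrow difference. Observed regeneration allows a cleaner separation, because it also exposes long excursions whose excess cost is no larger than the ordinary noise.

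## 4. Convergence analysis

We first reduce optimization to derivative estimation.

**Lemma 4.1.** *Suppose that, given the past and $e(i)$, each $\hat D(i)$ has mean square error at most $\zeta^2$. Then $E|\theta(k^2)-\theta^*|^2\lesssim\zeta^2+e^{-k/(BN)}$.*

**Proof.** Let $x_i=\theta(i)-\theta^*$. The projection is nonexpansive and $E[e(i)e(i)^T]=I/N$. By (A1), the conditional expectation of $|x_{i+1}|^2$ is at most

$$
|x_i|^2-\frac{2|x_i|^2}{kBN}+\frac{2\zeta|x_i|}{k}+\frac{2(B^2|x_i|^2+\zeta^2)}{k^2}
\le\Big(1-\frac1{kBN}\Big)|x_i|^2+O\Big(\frac{\zeta^2}k\Big).
$$

Iterate $k^2$ times. ∎

### 4.1. Convergence analysis of CW-SPSA

We first analyze an ideal experiment. In it, given all earlier data, the retained part of each run is a stationary path at the chosen parameter. The proof of Theorem 4.1 removes this idealization.

**Lemma 4.2.** *For a stationary path and any $v\ge1$, one can write, on an enlarged probability space,*

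$$
\sum_{t=1}^{\ell}(h(Y_t)-J(u))=S'+S''+S''',\qquad E|S'''|\lesssim\ell v^{1-p}.
$$

*Each of $S'$ and $S''$ is a sum of independent centered variables bounded by $4v$, and has variance $O(\ell\sum_{1\le t\le v}t^{1-p})$.*

**Proof.** We use the lemma of Berbee (1979): if each variable in a sequence has absolute regularity coefficient at most $\beta$ with its predecessors, there is an independent sequence with the same marginals whose terms each differ from the originals with probability at most $\beta$.

Split the path into blocks of length $\lceil v\rceil$, the last possibly shorter. Apply the lemma to the odd blocks and to the even blocks, with $\beta=\beta(\lceil v\rceil)$. Let $S'$ and $S''$ be the two resulting sums. Then $E|S'''|\le2\ell\beta(\lceil v\rceil)$. The covariance of two costs at lag $t$ is $O(\beta(t))$. Both bounds now follow from (5). ∎

Taking $\ell=m$ and $v=m^{1/p}$ gives

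$$
E|\bar h(u)-J(u)|\lesssim\begin{cases}k\,m^{-(p-1)/p},&p\le2,\\ m^{-1/2},&p>2.\end{cases}\tag{12}
$$

Let $M_j(u)$ be the stationary expectation of $\ell_j^{-1}\chi_j(S)$ at $u$, for a window of length $\ell_j$. The next lemma is the main step, and is proved in the Appendix.

**Lemma 4.3.** *Let $p>2$ and $s>2$. For every $j\ge0$, every clipping level $\lambda_j>0$ and every $c\in[-1,1]$,*

$$
\mathcal E_j(M_j)\lesssim\lambda_j\ell_j^{-p}+\delta_j^s+2^{-k}.
$$

**Lemma 4.4.** *Let $\epsilon\in\mathcal G$ satisfy $\epsilon\ge m^{-r}$. If $\epsilon<m^{-1/4}$, suppose also that $|c-J(0)|\le m^{-1/4}$. Then, given $c$,*

$$
E|\tilde D_\epsilon-J'(0)|\lesssim k^3\epsilon .
$$

**Proof.** If $\epsilon\ge m^{-1/4}$, the right side of (12) is $O(k\epsilon^2)$. The central difference of $J$ has error $O(\epsilon)$, and the claim follows.

Otherwise $r>1/4$, so $s>2$ and $2<q\le p$. Put $\ell_-=\epsilon^{-1/(q-1)}$. We have $\rho(q)=\min\{(2q-3)/(2q),(q-1)/(2q-1)\}$ and $\epsilon\ge m^{-(s-1)/(2s)}$. These give

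$$
\ell_-\le m\epsilon^2,\qquad\ell_+^q\le m,\qquad\ell_+^{3-q}=\epsilon^2\ell_+^q\le m\epsilon^2,\qquad\delta_{j_0}^{s-1}\le\epsilon .\tag{13}
$$

In particular, $\ell_+\le\sqrt m$ and $\ell_{j_1}\le4\sqrt m$.

*Bias.* For $j\ge j_1$ we have $\lambda_j\ge k\ell_j\ge2\ell_j$. No clipping occurs at these levels, so $M_j=J-c$. Let $j_2$ be the least $j\ge j_1$ with $\delta_j\le\epsilon$. Then $\ell_{j_2}\le4m$, and hence $j_2<k$.

By stationarity, $E\xi_j=M_j-M_{j-1}$ for $j>j_0$. Summation by parts gives

$$
E\tilde D_\epsilon=D_{j_2}J+\sum_{j=j_0}^{j_2-1}(D_j-D_{j+1})M_j .
$$

By (7) and the Lipschitz gradient, $D_{j_2}J=J'(0)+O(k\epsilon)$. By (7), Lemma 4.3 and (13), each term of the sum is

$$
O\Big(k\big(\lambda_j\ell_j^{1/2-q}+\delta_j^{s-1}+2^{-k}\sqrt m\big)\Big)=O(k^2\epsilon).
$$

The bias is therefore $O(k^3\epsilon)$.

*Variance.* Windows at lag $i\ge2$ have covariance $O(\|\xi_j\|_\infty^2\beta((i-1)\ell_j))$. Since $p>2$, these covariances are summable, and

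$$
\operatorname{Var}\bar\xi_j(u)\lesssim\frac{\ell_j}m\big(\operatorname{Var}\xi_j+\|\xi_j\|_\infty^2\ell_j^{1-p}\big).\tag{14}
$$

At level $j_0$ we have $|\xi_{j_0}|\le2$. Clipping is 1-Lipschitz, so $\operatorname{Var}\xi_{j_0}\le\ell_{j_0}^{-2}\operatorname{Var}S\lesssim1/\ell_{j_0}$. Thus

$$
\delta_{j_0}^{-2}\operatorname{Var}\bar\xi_{j_0}(u)\lesssim\ell_{j_0}/m\le4\epsilon^2.
$$

Now let $j_0<j\le j_1$ and $|u|\le\delta_j$. Write $\ell=\ell_{j-1}$ and $v=\epsilon\ell^{q-1/2}$, so that $\lambda_{j-1}=kv$. We have $\ell_-\le\ell\le\ell_+$, and therefore $\sqrt\ell\le v\le\ell$.

Since $4\lambda_{j-1}\le\lambda_j\le4^p\lambda_{j-1}$, the variable $\xi_j$ vanishes unless some $|S_i|$ exceeds $kv$, and always $|\xi_j|\lesssim kv/\ell$. Also,

$$
|ES_i|=\ell|J(u)-c|\lesssim\ell(\ell^{-1/2}+m^{-1/4})\lesssim v .
$$

Apply Lemma 4.2 to $S_i-ES_i$. If $|S_i|>kv$, one of $S',S'',S'''$ exceeds $kv/4$ in absolute value. Use Bernstein's inequality for the first two, whose variances are $O(v^2)$, and Markov's inequality for the third. For a constant $c_1>0$ this gives

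$$
P(\xi_j\ne0)\lesssim e^{-c_1k}+\ell v^{-p}\lesssim\ell v^{-q}.
$$

As $\ell^{1-p}\le\ell v^{-q}$, (14) yields

$$
\delta_j^{-2}\operatorname{Var}\bar\xi_j(u)\lesssim k^2\,\ell v^{2-q}/m .
$$

The quantity $\ell v^{2-q}$ is a constant times a power of $\ell$, so on $[\ell_-,\ell_+]$ it is largest at an endpoint. At $\ell_-$ it is at most $\ell_-$, and at $\ell_+$ it equals $\ell_+^{3-q}$. Both are at most $m\epsilon^2$ by (13).

Each $D_j\bar\xi_j$ thus has standard deviation $O(k^2\epsilon)$. Summing over at most $k$ levels completes the proof. ∎

**Theorem 4.1.** *For every $p>1$ and $s\ge2$, CW-SPSA satisfies*

$$
\sup_{\mathcal M(p,s)}\big(E|\hat\theta_n-\theta^*|^2\big)^{1/2}\lesssim(\log n)^{14}\,n^{-r}.
$$

**Proof.** Consider one update in the ideal experiment. If each of $k$ independent estimates lies in an interval with probability at least $3/4$, Hoeffding's inequality shows that their median lies outside it with probability at most $e^{-k/8}$.

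When $p>2$, apply this to $c$, using (12). When $p\le2$, Lemma 4.4 needs no condition on $c$. Next apply it to the $\hat D_\epsilon$, using Lemma 4.4 and Markov's inequality. Outside an event of probability $(k+1)e^{-k/8}$,

$$
|\hat D_\epsilon-J'(0)|\le k^4\epsilon\quad\text{for all }\epsilon\in\mathcal G,\ \epsilon\ge m^{-r}.
$$

Let $\epsilon_*\le2m^{-r}$ be the smallest such grid point. It satisfies (11), so $\hat\epsilon\le\epsilon_*$. Using (11) for $\hat\epsilon$ with $\epsilon'=\epsilon_*$ gives $|\hat D_{\hat\epsilon}-J'(0)|\le3k^4\epsilon_*$. On the exceptional event, truncation keeps the error below $2k$.

Thus $\hat D$ has root mean square error $O(k^4m^{-r})=O(k^7n^{-r})$. Lemma 4.1 proves the bound for the ideal experiment.

In the actual simulation, (3) gives $EV(Z_t)\le B+bn$ for $t\le n$, however the parameters are chosen. Couple the retained parts of the actual and ideal runs one at a time. By (4), the probability that any of the at most $3k^6$ couplings fails is

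$$
O(k^6nm^{-p})=O(k^{6+6p}n^{1-p}).
$$

This is $o(n^{-2r})$, because $2r<p-1$. Since $C$ is bounded, the theorem follows. ∎

### 4.2. Convergence analysis of RC-SPSA

Cycles at a given parameter are independent and identically distributed. Put $\Theta(u)=E_u\tau_A$ and $G_j(u)=E_u\Gamma_j$. By the regenerative ratio formula, the untruncated cycle sum has mean $G(u)=(J(u)-c)\Theta(u)$. The following lemma is proved in the Appendix.

**Lemma 4.5.** *On $\mathcal M'(p,s)$ with $p>2$ and $s>2$,*

$$
E_u\tau_A^p\lesssim1,\qquad|\Theta(u)-\Theta(0)|\lesssim|u|,\qquad\mathcal E_j(G_j)\lesssim\delta_j^s+\ell_j2^{-k}.
$$

**Theorem 4.2.** *For $p>2$ and $s>2$, RC-SPSA satisfies*

$$
\sup_{\mathcal M'(p,s)}\big(E|\hat\theta_n-\theta^*|^2\big)^{1/2}\lesssim(\log n)^{10}\,n^{-r'}.
$$

**Proof.** First ignore the budget. The last three relations in (13) hold with $q=p$. Define $j_2$ as before. Given $c$,

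$$
E\tilde D_\epsilon=D_{j_2}G+D_{j_1}(G_{j_1}-G)+\sum_{j=j_0}^{j_1-1}(D_j-D_{j+1})G_j+\sum_{j=j_1}^{j_2-1}(D_j-D_{j+1})G .
$$

For $j\ge j_1$ we have $|G-G_j|\le2E(\tau_A-\ell_j)_+\lesssim\ell_j^{1-p}\le\epsilon\delta_j$. By (7) and Lemma 4.5, each individual term after the first is $O(k\epsilon)$. Further,

$$
G(u)=G(0)+u\,\Theta(0)J'(0)+O\big(u^2+|u|\,|J(0)-c|\big).
$$

Hence $D_{j_2}G=\Theta(0)J'(0)+O(k\epsilon+k|J(0)-c|)$.

For the variance, $E\xi_{j_0}^2\lesssim1$, and for $j>j_0$,

$$
E\xi_j^2\le4\ell_j^2P(\tau_A>\ell_{j-1})\lesssim\ell_j^{2-p}.
$$

At every level, therefore,

$$
\delta_j^{-2}\operatorname{Var}\bar\xi_j(u)\lesssim\max(\ell_{j_0},\ell_+^{3-p})/m\lesssim\epsilon^2.
$$

The estimates $c$ and $\hat\Theta\ge1$ have root mean square error $O(m^{-1/2})$. It follows that $\hat D$ has root mean square error $O(k^2\epsilon)=O(k^5n^{-r'})$, and Lemma 4.1 applies.

Finally, the algorithm uses at most $3k^4m\le n/(2k^2)$ cycles, whose lengths have bounded conditional second moments. By Chebyshev's inequality for martingales, it exceeds the budget with probability $O(1/n)$. This adds $O(1/n)$ to the mean square error. ∎

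If $p\le2$ or $s=2$, then $r'=r$, and Theorem 4.1 already gives the exponent $r'$.

## 5. Lower bounds

The lower bounds hold for a wider class of algorithms. An algorithm may start any number of independently driven copies at $z_0$, and may choose adaptively which copy to advance and at which parameter. The total number of transitions is $n$.

**Theorem 5.1.** *Let $b\ge1+3^p$, and let $B$ be sufficiently large in terms of $p,s,N,C$. For every algorithm and all large $n$, there is a model in $\mathcal M'(p,s)$ for which $|\hat\theta_n-\theta^*|\gtrsim n^{-\gamma}$ with probability at least $1/4$. Here:*

*(a) $\gamma=r'$, if the algorithm observes the entire state;*

*(b) $\gamma=r$, if it observes only the outputs $Y_t$;*

*(c) $\gamma=(2p-3)/(4p-4)$, if $p>2$ and it instead receives $n$ independent draws from the stationary laws of $Y$ at adaptively chosen parameters.*

**Proof.** We use the two-point method (Tsybakov, 2009, ch. 2). Suppose that two models, indexed by $\omega=\pm1$, have minimizers with $-\omega\theta_1^*\ge\Delta$. If the two laws of the data are within $1/2$ in total variation, then under one of them the error is at least $\Delta$ with probability at least $1/4$.

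By Pinsker's inequality, it suffices that each law has Kullback–Leibler divergence at most $1/8$ from a common reference law. The reference will be the model with $\omega=0$. For variables in $\{\pm1\}$ with means $g+x$ and $g$, where $|g|\le1/4$, the divergence is at most $x^2/(1-g^2)\le2x^2$.

*The model.* Choose $\kappa>0$ so that $\kappa|\theta|^2\le1/4$ and $\kappa|\theta_1|\le1/2$ on $C^+$. Take a large integer $L$, an odd integer $\nu\le L$, and $0<a\le1/4$. Put $\eta=L^{-p}$. The hidden chain passes through three phases.

- **Idle.** It starts here. At each step it moves to the voting state $(0,0)$ with probability $\eta$.
- **Voting.** In state $(i,w)$ it draws a vote in $\{\pm1\}$ with mean $\kappa\theta_1$, adds the vote to $w$, and increases $i$ by one. On the $\nu$th vote it instead becomes active, with sign $\sigma$ equal to the majority.
- **Active.** At each step it returns to idle with probability $1/L$.

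Set $\sigma=0$ outside the active phase. Given $Z_t$, the output $Y_{t+1}\in\{\pm1\}$ is independent of $X_{t+1}$ and has mean $\kappa|\theta|^2+\omega a\sigma(X_t)$. The cost is $h(y)=y$.

Let $A$ be the set of idle states. Take $W=1$ on $A$, $W=2L+\nu-i$ in state $(i,w)$, and $W=2L$ when active. On $A$ we have $PV\le1+3^p$. During voting, $PV=(W-1)^p\le V-W^{p-1}$. When active, $V-PV=(W^p-1)/L\ge W^{p-1}$. For large $L$ we have $K=A$, so (A3) and (A3′) hold with $d=1$.

Each transition probability is a polynomial in $\theta$ of degree at most three. Its coefficients are bounded by a constant times its value at $\theta=0$. Since $PV\le(1+3^p)V$, (A2) holds with a constant independent of $L,\nu,a$.

The stationary probability of being active is $\varphi=L/(L^p+\nu+L)\asymp L^{1-p}$. Let $H(x)$ be the expected majority of $\nu$ votes with mean $x$. Then

$$
J(\theta)=\kappa|\theta|^2+\omega a\varphi H(\kappa\theta_1),\qquad
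H'(x)=\nu\binom{\nu-1}{(\nu-1)/2}2^{1-\nu}(1-x^2)^{(\nu-1)/2}.
$$

Thus $H'(0)\asymp\sqrt\nu$, and $|H''|\lesssim\nu$ on $[-1/2,1/2]$. Fix a sufficiently small constant $a_0\le\min(\kappa,1/4)$. Whenever $a\nu L^{1-p}\le a_0$, the Hessian of $J$ lies between $\kappa I$ and $3\kappa I$, (A1) holds, and we may take

$$
\Delta\asymp a\sqrt\nu\,L^{1-p}.\tag{15}
$$

*Part (a).* Take $L=\lceil(2n)^{1/p}\rceil$ and $a=a_0$. Let $\nu$ be the largest odd integer not exceeding $L^{\min(1,p-1)}$. The two models agree until some copy leaves the idle phase, which has probability at most $n\eta\le1/2$. By (15), $\Delta\asymp n^{-(p-1)/(2p)}$ if $p\le2$, and $\Delta\asymp n^{-(2p-3)/(2p)}$ if $p\ge2$.

The remaining term in (2) is the classical one (Polyak and Tsybakov, 1990). Use no hidden state, take $V=1$, and let $Y_{t+1}\in\{\pm1\}$ have mean

$$
\kappa|\theta|^2+\omega a_0w^s\sin(\theta_1/w),\qquad w=n^{-1/(2s)}.
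$$

Assumption (A2) follows from Taylor's theorem when $|u|\le w$, and from $w^{s-i}|u|^i\le|u|^s$, $0\le i<s$, when $|u|>w$. The other assumptions are immediate. The divergence from the reference is at most $2a_0^2\le1/8$, and $\Delta\asymp w^{s-1}$.

*Part (b).* By (a), it remains to obtain the exponent $(p-1)/(2p-1)$ for $p>2$. Take

$$
L=\lceil(16n)^{1/(2p-1)}\rceil,\qquad a=(8L)^{-1/2},
$$

and let $\nu$ be the largest odd integer not exceeding $L$. Then (15) gives $\Delta\asymp L^{1-p}$, as required. Many excursions now occur, and we must show that their signs cannot be detected.

Fix $\omega$ and condition on the algorithm's random seed. Its choices are then functions of past outputs, and the posterior law of the hidden paths factorizes over the copies.

Let $\alpha$ be the posterior probability that the copy about to be advanced is active. The next output has mean $g+\alpha x$, where $g=\kappa|\theta|^2$ and $x$ is $\omega a$ times the posterior mean of $\sigma$ given activity. As $|x|\le a$, this step contributes at most $2a^2\alpha^2$ to the divergence.

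After the output $y$ is seen, the probability that the copy was active becomes

$$
\alpha^*=\alpha\,\frac{1+y(g+x)}{1+y(g+\alpha x)} .
$$

Its conditional mean is $\alpha$, and $|\alpha^*-\alpha|\le2a\alpha$. Hence $E(\alpha^*)^2\le(1+4a^2)\alpha^2$.

The probability of being active after the transition is $\alpha^+=(1-1/L)\alpha^*+\iota$, where $\iota$ is the posterior probability of having been in the last voting stage. Compare a hidden path that has just spent $\nu$ steps voting with one that has the same earlier history but stayed idle for those steps. They give the outputs the same likelihood. After summing over the votes, their weights are in the ratio $\eta:(1-\eta)^\nu$. Therefore $\iota\le2\eta$ for large $L$.

By convexity, $(\alpha^+)^2\le(1-1/L)(\alpha^*)^2+L\iota^2$. Since $4a^2=1/(2L)$,

$$
E\big[(\alpha^+)^2\mid\text{past outputs}\big]\le\Big(1-\frac1{2L}\Big)\alpha^2+4L\eta^2 .
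$$

The sum of $\alpha^2$ over all copies starts at zero and stays nonnegative. Let $\alpha_t$ be the value for the copy advanced at step $t$. Summing the last inequality gives $E\sum_{t=1}^n\alpha_t^2\le8nL^2\eta^2$. By the chain rule, the total divergence is at most

$$
16a^2nL^2\eta^2=2nL^{1-2p}\le1/8 .
$$

*Part (c).* Take $L=\lceil n^{1/(2p-2)}\rceil$, $a=a_0$, and $\nu$ as in (b). A stationary output has mean $J(\theta)$, which is within $a_0L^{1-p}$ of $\kappa|\theta|^2$. The divergence is at most $2a_0^2nL^{2-2p}\le1/8$. By (15), $\Delta\asymp L^{3/2-p}\asymp n^{-(2p-3)/(4p-4)}$. ∎

Theorems 4.1, 4.2 and 5.1 together give the main result.

**Corollary 5.1.** *Let $b$ and $B$ be as in Theorem 5.1. When only costs are observed, the minimax root mean square error on both $\mathcal M(p,s)$ and $\mathcal M'(p,s)$ is $n^{-r}$, up to a factor $O((\log n)^{14})$. When regeneration epochs or entire states are observed, it is $n^{-r'}$ on $\mathcal M'(p,s)$, up to the same factor.*

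**Remark.** By (A1), the exponents for the excess cost $EJ(\hat\theta_n)-J(\theta^*)$ are $2r$ and $2r'$. The upper bounds use convexity and the existence of $\theta^*$ only in Lemma 4.1, and in each pair of models above the values of $\nabla J(0)$ differ by order $\Delta$. So $r$ and $r'$ are also the minimax exponents for estimating a steady-state gradient, with (A1) reduced to the Lipschitz condition.

## 6. Conclusions

The optimal exponent for simulation optimization of a hidden Markov model is given by (1). One uninterrupted simulation attains it without knowledge of the mixing rate, and independent parallel simulations cannot improve it. Observing the state improves it exactly when $p_*<p<(s+1)/2$.

The results concern bounded costs and a fixed parameter dimension, and the lower bounds do not cover common random numbers. The logarithmic factors were chosen to keep the proofs short and would have to be reduced for practical use. Their sharp form, and the sharp dependence on $N$, remain open.

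## References

Akhavan, A., Chzhen, E., Pontil, M. and Tsybakov, A.B. (2024) Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *Journal of Machine Learning Research*, **25**(370), 1–50.

Berbee, H.C.P. (1979) *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

Bhatnagar, S., Fu, M.C., Marcus, S.I. and Bhatnagar, S. (2001) Two-timescale algorithms for simulation optimization of hidden Markov models. *IIE Transactions*, **33**, 245–258.

Blanchet, J.H. and Glynn, P.W. (2015) Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, in *Proceedings of the 2015 Winter Simulation Conference*.

Douc, R., Fort, G., Moulines, E. and Soulier, P. (2004) Practical drift conditions for subgeometric rates of convergence. *Annals of Applied Probability*, **14**, 1353–1377.

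Fabian, V. (1967) Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics*, **38**, 191–200.

Giles, M.B. (2008) Multilevel Monte Carlo path simulation. *Operations Research*, **56**, 607–617.

Glaeser, G. (1963) Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, **13**, 203–210.

Glynn, P.W. (1986) Stochastic approximation for Monte Carlo optimization, in *Proceedings of the 1986 Winter Simulation Conference*.

Glynn, P.W. and Olvera-Cravioto, M. (2019) Likelihood ratio gradient estimation for steady-state parameters. *Stochastic Systems*, **9**, 83–100.

Jarner, S.F. and Roberts, G.O. (2002) Polynomial convergence rates of Markov chains. *Annals of Applied Probability*, **12**, 224–247.

L'Ecuyer, P. and Yin, G. (1998) Budget-dependent convergence rate of stochastic approximation. *SIAM Journal on Optimization*, **8**, 217–247.

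Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, 454–466.

Liu, H., Li, Q. and Wai, H.-T. (2024) Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792.

Polyak, B.T. and Tsybakov, A.B. (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, **26**, 126–133.

Prokhorov, B., Chebykin, S., Gasnikov, A. and Beznosikov, A. (2026) Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160.

Ray, M., Drusvyatskiy, D., Fazel, M. and Ratliff, L.J. (2022) Decision-dependent risk minimization in geometrically decaying dynamic environments. arXiv:2204.08281.

Rhee, C.-H. and Glynn, P.W. (2017) Lyapunov conditions for differentiability of Markov chain expectations: the absolutely continuous case. arXiv:1707.03870.

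Riesz, M. (1914) Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, **23**, 354–368.

Spall, J.C. (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, **37**, 332–341.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.

Wang, J. and Rhee, C.-H. (2026) Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.

Zazanis, M.A. and Suri, R. (1993) Convergence rates of finite-difference sensitivity estimates for stochastic systems. *Operations Research*, **41**, 694–703.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

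## Appendix

**Proof of Lemma 2.1.** We drop $\theta$ and advance the pair in moves. Outside $K\times K$, a move is one independent step of each chain. On $K\times K$, a move is $d$ steps, with the endpoints maximally coupled. Once the chains agree at the end of a move, they stay together.

Let $U(z,z')=V(z)+V(z')+2Bdb$ for $z\ne z'$, and let $U=0$ on the diagonal. Suppose $z\ne z'$. Write $U^+$ for the value after a move, and put $\phi=W(z)^{p-1}+W(z')^{p-1}$.

Outside $K\times K$, (3) gives $EU^+\le U-\phi+2b\le U-\phi/2$. On $K\times K$, we have $P^dV\le V-W^{p-1}+db$, and the chains meet with probability at least $1/B$. Hence $EU^+\le U-\phi$.

In both cases $EU^+\le U-pc_2U^{1-1/p}$ for a constant $c_2>0$. By concavity,

$$
(EU^+)^{1/p}\le U^{1/p}-c_2 .\tag{16}
$$

Let $U_i$ be the value after $i$ moves, and let $I$ be the number of moves until meeting. By (16) and Minkowski's inequality,

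$$
\big(U_{i\wedge I}^{1/p}+c_2(i\wedge I)\big)^p
$$

is a supermartingale. So $E(c_2I)^p\le U(z,z')$. Since $\tau\le dI$, the first claim follows.

For any $M>0$, (3) gives

$$
t^{-1}\sum_{i<t}P^i(W^{p-1}\wedge M)\le\min(M,\ b+V/t).
$$

Integrate against $\mu$, then let $t\to\infty$ and $M\to\infty$. This shows that $\mu W^{p-1}\le b$. The coupling inequality and $\min(1,x^p)\le x^{p-1}$ now give

$$
\|P^t(z,\cdot)-\mu\|_{TV}\lesssim\min(1,V(z)t^{-p})+t^{1-p}.
$$

This proves (4). Integrating over $z$ in the same way proves (5). ∎

**Proof of Lemma 4.3.** Write $\ell=\ell_j$ and $\delta=\ell^{-1/2}$.

*Step 1: the score has bounded variance.* The argument uses nonnegativity, as in the inequality of Glaeser (1963). Fix $z$ and suppress it. If $P_0(E)=0$, then $0\le uP^{(1)}(E)+O(u^2)$ for both signs of $u$, so $P^{(1)}(E)=0$. Thus $P^{(1)}$ has a density $\psi$ with respect to $P_0$. It can be chosen jointly measurable, because the space is standard Borel.

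The polynomial $1-T_u1$ has degree less than $s$ and is $O(|u|^s)$, so it vanishes. Hence $\int\psi\,dP_0=0$ and $R_u1=0$.

For $i\ge1$, let $E_i=\{2^i\le\psi<2^{i+1}\}$ and take $u=-2^{1-i}$. With $s_0=\min(s,3)>2$,

$$
0\le P_u(E_i)\le-P_0(E_i)+4^{1-i}|P^{(2)}|(E_i)+O(2^{-is_0}).
$$

Multiply by $4^i$ and sum over $i$. Treating negative values of $\psi$ in the same way gives $\int\psi^2dP_0\lesssim1$, uniformly in $z$.

*Step 2: a polynomial that is bounded on a complex disc.* Let $\Phi(z_1,\dots,z_{2\ell})$ be bounded and measurable. Let $F(u)$ be its expectation under $P_u$ started at $z_0$, and put

$$
\tilde F(u)=\int T_u(z_0,dz_1)\cdots T_u(z_{2\ell-1},dz_{2\ell})\,\Phi .
$$

This is a polynomial in $u$. For complex $|u|\le2\delta$, write $T_u=(1+u\psi)P_0+Q_u$, where $|Q_u|1\lesssim|u|^2$. By Step 1,

$$
\int|1+u\psi|^2dP_0=1+|u|^2\int\psi^2dP_0\le1+O(|u|^2).
$$

By the Cauchy–Schwarz inequality, the path measure formed by $t$ consecutive factors $(1+u\psi)P_0$ has total variation at most $(1+O(|u|^2))^{t/2}$, from any starting state.

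Expand the product of the $2\ell$ kernels, and apply this bound to each maximal string of such factors. We obtain

$$
|\tilde F(u)|\le\|\Phi\|_\infty\big(1+O(|u|^2)\big)^{2\ell}\lesssim\|\Phi\|_\infty,\qquad|u|\le2\delta .
$$

Cauchy's estimates for the Taylor coefficients then give

$$
\mathcal E_j(\tilde F)\lesssim2^{-k}\|\Phi\|_\infty .\tag{17}
$$

*Step 3: replacing $P_u$ by $T_u$.* Let $u$ be real, with $|u|\le\delta$. Let $\Psi_t(z)$ be the expectation of $\Phi$ when its first $t+1$ arguments are $z_1,\dots,z_t,z$ and the rest are generated from $z$ by $P_u$. Replace the kernels one at a time from the left. Since $R_u1=0$,

$$
F(u)-\tilde F(u)=\sum_{t=0}^{2\ell-1}\int T_u(z_0,dz_1)\cdots T_u(z_{t-1},dz_t)\,R_u(z_t,dz)\,[\Psi_t(z)-\Psi_t(z_0)].\tag{18}
$$

Now choose

$$
\Phi=\ell^{-1}\chi_j\Big(\sum_{t=\ell+1}^{2\ell}(h(z_t)-c)\Big).
$$

Changing one argument changes $\Phi$ by at most $2/\ell$. By Lemma 2.1,

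$$
|\Psi_t(z)-\Psi_t(z_0)|\le2E\tau/\ell\lesssim W(z)/\ell .
$$

Hölder's inequality and (A2) give $|R_u|W\le B|u|^sW$. Therefore

$$
|F(u)-\tilde F(u)|\lesssim\frac{\delta^s}{\ell}\sum_{t<2\ell}\bar W_t,\qquad \bar W_t=|T_u|^tW(z_0).
$$

Let $\bar V_t=|T_u|^tV(z_0)$ and $\Lambda=1+B\delta^s$. Then $\Lambda^{2\ell}\le e^{2B}$. Since $|T_u|\le P_u+|R_u|$ and $W\le W^{p-1}$, we have $|T_u|1\le\Lambda$ and $|T_u|V\le\Lambda V-W+b$. Hence

$$
\bar V_{t+1}\le\Lambda\bar V_t-\bar W_t+b\Lambda^t .\tag{19}
$$

Divide by $\Lambda^{t+1}$ and sum over $t$. This gives $\sum_{t<2\ell}\bar W_t\lesssim\ell$, and so $|F(u)-\tilde F(u)|\lesssim\delta^s$.

*Step 4: passing to the steady state.* We have $\|\Phi\|_\infty\le\min(2,\lambda_j/\ell)$, and $\Phi$ does not depend on its first $\ell$ arguments. By (4),

$$
|M_j(u)-F(u)|\lesssim(\lambda_j/\ell)\,\ell^{1-p}=\lambda_j\ell^{-p}.
$$

Together with (17) and Step 3, this proves the lemma. ∎

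**Proof of Lemma 4.5.** Off $A$, (A3′) and concavity give $(P_uV)^{1/p}\le W-1/p$. The argument following (16) then gives $E_z\tau_A^p\le p^pV(z)$ for $z\notin A$. Since $P_uV(z_0)\le B+b$, conditioning on the first step proves the first claim.

For the third claim, use Steps 2 and 3 above with $\Phi=\Gamma_j$. Then $F=G_j$ and $\|\Phi\|_\infty\le2\ell$. The bracket in (18) vanishes if one of $z_1,\dots,z_t$ lies in $A$, and is $O(W(z))$ otherwise.

We may therefore define $\bar V_t$ and $\bar W_t$ using the killed kernel $|T_u|(z,dz')1_{A^c}(z')$. By (A3′), the last term of (19) now appears only at $t=0$. Thus $\sum_{t<2\ell}\bar W_t\lesssim1$ and $|F-\tilde F|\lesssim\delta^s$. With (17), this proves the third claim.

For the second claim, take $\Phi=\tau_A\wedge\ell$. Identity (18) also holds, for every $|u|\le1$, with $P_0$ in place of $T_u$ and $P_u-P_0$ in place of $R_u$. By (A2), $\|P_u-P_0\|\lesssim|u|$. The same calculation with the killed kernel, now with $\Lambda=1$, gives

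$$
|E_u(\tau_A\wedge\ell)-E_0(\tau_A\wedge\ell)|\lesssim|u|,
$$

uniformly in $\ell$. Let $\ell\to\infty$. ∎
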